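\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem*{hypH}{Hypotheses (H)}
\newtheorem*{hypU}{Hypothesis (U)}
\newtheorem*{hypq}{Hypothesis (q)}
\newtheorem*{hypM}{Hypotheses (M)}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\RU}{\mathcal{R}_U}
\newcommand{\RC}{\mathcal{R}_{\mathrm{co}\,U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\haus}{haus}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{A sharp relaxation criterion for optimal control of a population dynamics model with hysteresis}
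\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider a nonconvex optimal control problem for a vegetation--prey--predator system with hysteresis and a bounded, state-dependent constraint on a scalar control. Timoshin and Chen proved a relaxation theorem for this problem with Lipschitz data and $C^2$ hysteresis curves. We describe the regularity of the data by five concave moduli of continuity and find an integral condition that is necessary and sufficient for relaxation to hold for all data with these moduli. The criterion is valid in every dimension and for every vegetation diffusivity $\kappa\ge0$, provided that the coupling function $\lambda$ has a locally H\"older derivative. For $\kappa=0$, a locally Lipschitz $\lambda$ suffices. The states are approximated uniformly. The cost integrand and the constraint are of Carath\'eodory type, and a quantitative condition on the constraint is needed only for the two extreme growth rates that it permits. For nonsmooth hysteresis curves, the vegetation equation is understood through uniform limits of strong solutions. If $\kappa>0$ and the set of relaxed states is nonempty and bounded, the relaxed problem also has a solution.
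\end{abstract}

\noindent\textbf{Keywords}: relaxation; hysteresis; nonconvex control constraints; Osgood condition; obstacle problem.

\smallskip
\noindent\textbf{Mathematics Subject Classification}: 49J45, 49J21, 49J40, 47J40.

\section{Introduction}

Let $T>0$, let $\Omega\subset\R^N$, $N\ge1$, be a smooth bounded domain, and put $Q=(0,T)\times\Omega$. Writing $y=(\sigma,v,w)$, we study the problem
\begin{equation}
J(y,u):=\int_Q q(t,x,y,u)\,dx\,dt\to\inf \tag{P}
\end{equation}
for the control system
\begin{gather}
\sigma_t-(\lambda(v))_t-\kappa\Delta\sigma+\partial I_{v,w}(\sigma)\ni F(y)u\quad\text{in }Q,\label{s1}\\
v_t-\Delta v=h(y),\qquad w_t-\Delta w=g(y)\quad\text{in }Q,\label{s2}\\
y(0)=(\sigma_0,v_0,w_0)\ \text{ in }\Omega,\qquad
\kappa\,\partial_n\sigma=\partial_nv=\partial_nw=0\ \text{ on }(0,T)\times\partial\Omega,\label{s3}
\end{gather}
with the constraint
\begin{equation}
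u\in U(t,x,y)\quad\text{in }Q.\label{con}
\end{equation}
Here $\kappa\ge0$, $I_{v,w}$ is the indicator function of $[f_*(v,w),f^*(v,w)]$, and the sets $U(t,x,y)\subset\R$ are compact. Neither $U$ nor $q$ has to be convex.

The unknowns $\sigma,v,w$ are the densities of vegetation, prey and predator. Inclusion \eqref{s1} expresses a hysteresis relation of generalized stop type \cite{Vis}. The uncontrolled model is due to Aiki and Minchev \cite{AM}, and the control was added by Timoshin and Aiki \cite{TA19}.

Let $q_U$ be equal to $q$ for $u\in U(t,x,y)$ and to $+\infty$ otherwise, and let $q_U^{**}$ be its lower semicontinuous convex envelope in $u$. The relaxed problem is
\begin{equation}
J_U^{**}(y,u):=\int_Q q_U^{**}(t,x,y,u)\,dx\,dt\to\inf \tag{RP}
\end{equation}
for system \eqref{s1}--\eqref{s3} with the constraint
\begin{equation}
u\in\co U(t,x,y)\quad\text{in }Q.\label{rcon}
\end{equation}
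Timoshin and Chen \cite[Theorems 2.1 and 2.2]{TC} showed that every relaxed state is a limit of ordinary states in $C([0,T];L^2(\Omega)^3)$, with convergence of the costs, and that $\min(\mathrm{RP})=\inf(\mathrm P)$. They assume that $N\le3$, that $f_*,f^*,\lambda$ are of class $C^2$, and that $F,h,g,U,q$ are locally Lipschitz in the state. Their theorems are stated for $\kappa>0$, and the underlying energy estimate is derived for small $\kappa$.

Our aim is to determine how much regularity relaxation requires. We attach moduli of continuity to the data as follows.
\begin{center}
\begin{tabular}{l|cc}
 & in $\sigma$ & in $(v,w)$\\ \hline
hysteresis curves $f_*,f^*$ & & $\omega_0$\\
$F$ and the extreme rates $\min FU$, $\max FU$ & $\omega_1$ & $\omega_2$\\
reaction terms $h,g$ & $\omega_3$ & $\omega_4$
\end{tabular}
\end{center}
Suppose that $\lambda'$ is locally H\"older, or that $\kappa=0$ and $\lambda$ is locally Lipschitz. Under the continuity and boundedness hypotheses of Section 2, we prove that relaxation holds for all data with these moduli if and only if
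\begin{equation}
\int_0^1\frac{dr}{\omega_1(r)+\omega_4(r)+\omega_0(r)\omega_3(r)/r+\sqrt{\omega_2(r)\omega_3(r)}}=\infty. \tag{O}\label{O}
\end{equation}
Each term corresponds to a feedback loop. The first two describe the action of the vegetation and of the animals on themselves. The third loop passes from the vegetation to the animals and returns through the hysteresis curves. The fourth returns through the controlled growth rate. It contains two integrations in time, which accounts for the square root. If $\omega_i(r)$ is comparable to $r\log^{p_i}(1/r)$ near zero, with $p_i\ge0$, then \eqref{O} reads
\[
p_1\le1,\qquad p_4\le1,\qquad p_0+p_3\le1,\qquad p_2+p_3\le2.
\]

The result improves \cite{TC} also for linear moduli. It covers all $N\ge1$ and $\kappa\ge0$, and it needs no Lipschitz condition on $q$. The condition on the extreme rates is one-sided in $\sigma$, and the remaining points of $U$ may depend on the state in any continuous way. Moreover, the states converge uniformly. Thus a pointwise constraint satisfied with a positive margin, such as a lower bound for the predator density, is inherited by the approximating solutions.

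Section 2 contains a comparison lemma, the hypotheses and the main results. In Section 3 we establish stability of the states in the supremum norm under \eqref{O}. In Section 4 we prove the relaxation theorems and construct a counterexample for every choice of moduli violating \eqref{O}.

We close with some comments on earlier work. Relaxation is known for related hysteresis systems: with $\kappa=0$ and control in the prey equation \cite{TA21}, in bang--bang form without vegetation diffusion \cite{T23}, with convection \cite{CLMT}, and for ordinary differential equations with unbounded constraints \cite{T16}. We do not treat control in the prey equation, convection or unbounded constraints. For differential inclusions, Kamke-type conditions appear in \cite{Pia,Pap,TF} and one-sided conditions in \cite{Don}. The idea of imposing regularity only on the convex hull also comes from that theory, and our counterexample follows the two-stage idea of Pli\'s \cite{Plis}. Condition \eqref{O} is a version for coupled systems of Osgood's condition \cite{Osg}; see \cite{IS} for a condition on a composition of two moduli. Supremum-norm estimates for obstacle problems are used in \cite{NP}, and a test function similar to that of Lemma \ref{comp} occurs in \cite{TA21}. The iteration in Lemma \ref{exact} is related to the Baire category method \cite{DP}.

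\section{Preliminaries, hypotheses, and main results}

Put $H=L^2(\Omega)$, $V=H^1(\Omega)$, $Q_t=(0,t)\times\Omega$ and $z=(v,w)$. The spaces $\R^2$ and $\R^3$ of state values carry the maximum norm. We write $\|\cdot\|_\infty$ for the essential supremum norm on $Q$ or $\Omega$, and $\|\cdot\|_1$ for the norm of $L^1(Q)$. Uniform convergence means convergence in $L^\infty(Q)$. The arguments $(t,x)$ are often omitted.

Let $\Delta_N$ be the Neumann Laplacian in $H$, let $L_\kappa=\partial_t-\kappa\Delta_N$, and set
\[
W_0=W^{1,2}(0,T;H),\qquad W_\kappa=W_0\cap L^2(0,T;D(\Delta_N))\quad(\kappa>0).
\]
For $l^-\le l^+$ in $L^\infty(Q)$ and $\varphi\in L^2(Q)$, consider the obstacle problem
\begin{equation}
L_\kappa\sigma+\partial I_{[l^-,l^+]}(\sigma)\ni\varphi.\label{obs}
\end{equation}

\begin{definition}\label{defobs}
A strong solution of \eqref{obs} is a function $\sigma\in W_\kappa$ satisfying it a.e. A solution of \eqref{obs} is a function $\sigma\in C([0,T];H)$ that is a uniform limit of strong solutions with the same $\varphi$ and with obstacles converging uniformly to $l^\pm$.
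\end{definition}

This is the extension by continuity commonly used to define hysteresis operators for continuous inputs \cite{Vis}. Every solution satisfies $l^-\le\sigma\le l^+$.

\begin{lemma}\label{comp}
Let $\sigma_i$ solve \eqref{obs} with data $l_i^\pm,\varphi_i$, $i=1,2$. Let $Y\in W_\kappa$, and let $\rho$ be absolutely continuous on $[s,t]\subset[0,T]$. Suppose that $\sigma_1(s)-\sigma_2(s)\le Y(s)+\rho(s)$ and that, a.e. in $(s,t)\times\Omega$,
\begin{itemize}
\item[(a)] $l_1^\pm-l_2^\pm\le Y+\rho$;
\item[(b)] $\varphi_1-\varphi_2-L_\kappa Y\le\rho'$ wherever $\sigma_1-\sigma_2>Y+\rho$.
\end{itemize}
Then $\sigma_1-\sigma_2\le Y+\rho$ a.e. in $\Omega$ at every time in $[s,t]$.
\end{lemma}

\begin{proof}
First let the solutions be strong. Put $\xi_i=\varphi_i-L_\kappa\sigma_i$ and $\zeta=\sigma_1-\sigma_2-Y-\rho$. If $\xi_1<0$, then $\sigma_1=l_1^-$, so $\zeta\le0$ by (a). If $\xi_2>0$, then $\sigma_2=l_2^+$, and again $\zeta\le0$. Hence $\xi_1\ge0\ge\xi_2$ on $\{\zeta>0\}$, and (b) gives $L_\kappa\zeta\le0$ there. Testing with $\zeta^+$ yields $\frac d{dt}|\zeta^+|_H^2\le0$, so $\zeta^+=0$.

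In general, take strong solutions and obstacles within $\eps$ of the given ones. They satisfy the assumptions with $\rho+2\eps$ in place of $\rho$, since the set in (b) can only become smaller. Now let $\eps\to0$.
\end{proof}

In particular, if $\sigma_1(0)=\sigma_2(0)$ and $Y(0)=0$, then
\begin{equation}
\|\sigma_1-\sigma_2\|_{L^\infty(Q_t)}\le2\|Y\|_{L^\infty(Q_t)}+\max_\pm\|l_1^\pm-l_2^\pm\|_{L^\infty(Q_t)}
+\int_0^t\|\varphi_1-\varphi_2-L_\kappa Y\|_\infty\,ds.\label{sup}
\end{equation}

The following three assumptions are in force throughout.

\begin{hypH}
The function $\lambda$ is locally Lipschitz. The functions $F,h,g,f_*,f^*$ are continuous, and $0\le f_*\le f^*\le1$. The initial data belong to $V\cap L^\infty(\Omega)$ and satisfy $f_*(z_0)\le\sigma_0\le f^*(z_0)$, where $z_0=(v_0,w_0)$.
\end{hypH}

\begin{hypU}
The values of $U$ are nonempty compact subsets of a fixed interval $[-m,m]$. The mapping $U$ is measurable in $(t,x)$ and continuous in $y$ for the Hausdorff distance $\haus$.
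\end{hypU}

\begin{hypq}
The function $q$ is measurable in $(t,x)$ and continuous in $(y,u)$. For each $M$ there is $q_M\in L^1(Q)$ such that $|q(t,x,y,u)|\le q_M(t,x)$ for $|y|\le M$ and $|u|\le m$.
\end{hypq}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$, normalized by $\omega(1)=1$. Fix moduli $\omega_0,\dots,\omega_4$ and define the extreme growth rates
\[
\Phi^-(t,x,y)=\min_{u\in U(t,x,y)}F(y)u,\qquad \Phi^+(t,x,y)=\max_{u\in U(t,x,y)}F(y)u.
\]

\begin{hypM}
For each bounded subset of $\R^3$ there are $C>0$ and $k\in L^1(0,T)$ such that, for $y_i=(\sigma_i,z_i)$ in that subset and a.e. $(t,x)$,
\begin{itemize}
\item[\textup{(M1)}] $|f_*(z_1)-f_*(z_2)|+|f^*(z_1)-f^*(z_2)|\le C\omega_0(|z_1-z_2|)$;
\item[\textup{(M2)}] $|F(y_1)-F(y_2)|\le C\big(\omega_1(|\sigma_1-\sigma_2|)+\omega_2(|z_1-z_2|)\big)$, and
\[
\Phi^\pm(t,x,y_1)-\Phi^\pm(t,x,y_2)\le k(t)\big(\omega_1(\sigma_1-\sigma_2)+\omega_2(|z_1-z_2|)\big)\quad\text{if }\sigma_1\ge\sigma_2;
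\]
\item[\textup{(M3)}] $|h(y_1)-h(y_2)|+|g(y_1)-g(y_2)|\le C\big(\omega_3(|\sigma_1-\sigma_2|)+\omega_4(|z_1-z_2|)\big)$.
\end{itemize}
In addition,
\begin{itemize}
\item[\textup{(M4)}] $\kappa=0$, or $\lambda'$ is locally H\"older continuous, or $\liminf_{r\to0}\omega_0(r)/(r\log(1/r))>0$.
\end{itemize}
\end{hypM}

The data of \cite{TC} satisfy all these hypotheses with $\omega_i(r)=r$. So does the constraint $U=\{-1,\psi(y),1\}$ with any continuous $\psi:\R^3\to[-1,1]$, if the other data are kept. When $\omega_1,\dots,\omega_4$ are linear, the last alternative in (M4) is compatible with \eqref{O}. Hence the case in which all the data, including $\lambda$, are merely locally Lipschitz is covered for every $\kappa$.

\begin{definition}
A pair $(y,u)\in L^\infty(Q)^3\times L^\infty(Q)$ solves \eqref{s1}--\eqref{s3} if the initial conditions hold, $v,w\in W_1$ satisfy \eqref{s2}, and $\sigma$ solves \eqref{obs} with
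\[
l^-=f_*(z),\qquad l^+=f^*(z),\qquad\varphi=(\lambda(v))_t+F(y)u.
\]
The sets of such pairs satisfying \eqref{con} and \eqref{rcon} a.e. are denoted by $\RU$ and $\RC$, respectively.
\end{definition}

If $f_*,f^*\in C^2$, then $\sigma$ is a strong solution by Theorem \ref{thT} below. For the data of \cite{TC}, our solutions are therefore exactly the bounded solutions in the sense of that paper.

\begin{theorem}\label{main1}
Assume \textup{(M)} and \eqref{O}. For each $(y_*,u_*)\in\RC$ there are $(y_n,u_n)\in\RU$ such that
\begin{gather}
y_n\to y_*\ \text{ uniformly},\qquad u_n\to u_*\ \text{ weakly-star in }L^\infty(Q),\label{c1}\\
q(\cdot,y_n,u_n)\to q_U^{**}(\cdot,y_*,u_*)\ \text{ weakly in }L^1(Q),\label{c2}\\
\sup_{0\le s\le t\le T}\Big|\int_s^t\!\!\int_\Omega\big(q(\cdot,y_n,u_n)-q_U^{**}(\cdot,y_*,u_*)\big)\Big|\to0.\label{c3}
\end{gather}
\end{theorem}

\begin{theorem}\label{main2}
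Assume \textup{(M)} and \eqref{O}. Then $\inf_{\RU}J=\inf_{\RC}J_U^{**}$, and each solution of \textup{(RP)} is the limit, in the sense of \eqref{c1}--\eqref{c3}, of a minimizing sequence for \textup{(P)}.

If $\kappa>0$ and $\RC$ is nonempty and bounded in $L^\infty(Q)^4$, then \textup{(RP)} has a solution. The condition on $\RC$ holds, in particular, if $|h|+|g|\le C(1+|z|)$ for $\sigma\in[0,1]$.
\end{theorem}

The condition on $\RC$ corresponds to the solvability and the bound asserted in \cite[Theorem 3.1]{TC}. We state it as an assumption because local regularity alone does not exclude blow-up, as the example $h=v^2$ shows.

\begin{theorem}\label{main3}
Suppose that \eqref{O} fails. For any $\Omega$, $T$, $\kappa\ge0$ and locally Lipschitz $\lambda$, there are data satisfying \textup{(H)}, \textup{(U)}, \textup{(M1)--(M3)} and a number $c_*>0$ with the following properties.
\begin{itemize}
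\item[(i)] Each value of $U$ has at most two points, and $\RU\ne\emptyset$.
\item[(ii)] Some element of $\RC$ has $w\equiv1$.
\item[(iii)] Every element of $\RU$ has $w\ge1$ in $Q$ and $w\ge1+c_*$ in $(3T/4,T)\times\Omega$.
\end{itemize}
Thus the ordinary states are not dense among the relaxed states even in $L^1(Q)^3$, and for $q=w-1$ we have $\inf_{\RC}J_U^{**}<\inf_{\RU}J<\infty$.
\end{theorem}

\section{Properties of the solution operator}

We first regard the right-hand sides of \eqref{s1} and \eqref{s2} as given functions $\varphi\in L^\infty(Q)$ and $\eta\in L^\infty(Q)^2$.

\begin{theorem}\label{thT}
The system
\[
L_1z=\eta,\qquad L_\kappa\sigma+\partial I_{v,w}(\sigma)\ni(\lambda(v))_t+\varphi,\qquad y(0)=(\sigma_0,z_0)
\]
has a unique solution $y=:\T(\varphi,\eta)$. If $f_*,f^*\in C^2$, it is strong. Two solutions with the same $\eta$ satisfy
\begin{equation}
|\sigma_1(t)-\sigma_2(t)|_H\le\int_0^t|\varphi_1-\varphi_2|_H\,ds.\label{L2}
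\end{equation}
\end{theorem}

\begin{proof}
The linear theory gives $z\in W_1\times W_1$ with $\|z\|_\infty\le\|z_0\|_\infty+T\|\eta\|_\infty$. Hence $\tilde\varphi=(\lambda(v))_t+\varphi$ belongs to $L^2(Q)$. Uniqueness of $\sigma$ follows from \eqref{sup}.

Let $f_*,f^*\in C^2$. The Gagliardo--Nirenberg inequality $\|\nabla v\|_{L^4}^2\le C\|v\|_\infty\|v\|_{H^2}$ holds in every dimension and shows that $|\nabla z|^2\in L^2(Q)$. By the chain rule, $l^-=f_*(z)$ and $l^+=f^*(z)$ belong to $W_1$. For $\mu>0$, let $\sigma_\mu\in W_\kappa$ solve
\[
L_\kappa\sigma_\mu+\mu^{-1}(\sigma_\mu-l^+)^+-\mu^{-1}(l^--\sigma_\mu)^+=\tilde\varphi,\qquad\sigma_\mu(0)=\sigma_0.
\]
Subtract $L_\kappa l^+$ and test with $\mu^{-1}(\sigma_\mu-l^+)^+$. Since $\sigma_0\le l^+(0)$ and the product of the two penalty terms is zero, we get
\[
\|\mu^{-1}(\sigma_\mu-l^+)^+\|_{L^2(Q)}\le\|\tilde\varphi-L_\kappa l^+\|_{L^2(Q)}.
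\]
The other penalty term is bounded in the same way. Thus, along a sequence $\mu\to0$, the functions $\sigma_\mu$ converge weakly in $W_\kappa$ to some $\sigma$ with $l^-\le\sigma\le l^+$. For every measurable $\zeta$ between the obstacles,
\[
\int_Q(L_\kappa\sigma_\mu-\tilde\varphi)(\sigma_\mu-\zeta)\le0.
\]
The quadratic term equals $\frac12|\sigma_\mu(T)|_H^2-\frac12|\sigma_0|_H^2+\kappa\int_Q|\nabla\sigma_\mu|^2$ and is weakly lower semicontinuous. The inequality therefore holds for $\sigma$, which is a strong solution. Estimate \eqref{L2} follows from the monotonicity of the subdifferential.

For continuous curves, approximate $f_*$ from below and $f^*$ from above by smooth functions, uniformly on a compact set containing the range of $z$. By \eqref{sup}, the corresponding strong solutions converge uniformly. The limit is a solution, and \eqref{L2} is preserved.
\end{proof}

A pair $(y,u)$ thus solves \eqref{s1}--\eqref{s3} exactly when $y=\T(F(y)u,(h,g)(y))$.

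Let $S(\tau)$ be the Neumann heat semigroup and $p(\tau,x,x')$ its kernel. We use the following classical facts \cite{Ito,Mora}. The kernel is smooth and positive on $(0,\infty)\times\overline\Omega^2$, its integral in $x'$ is one, and for $\tau$ in a bounded interval
\begin{equation}
p+\tau^{1/2}|\nabla_xp|+\tau|p_\tau|\le C\tau^{-N/2}\exp\big(-|x-x'|^2/(C\tau)\big).\label{ker}
\end{equation}
In particular, $\Delta_NS(\tau)$ has norm at most $C/\tau$ on $L^\infty(\Omega)$. For $\psi\in L^2(Q)$ we denote by
\[
(G_\kappa\psi)(t)=\int_0^tS(\kappa(t-s))\psi(s)\,ds
\]
the solution in $W_\kappa$ of $L_\kappa Y=\psi$, $Y(0)=0$. It satisfies $\|(G_\kappa\psi)(t)\|_\infty\le\int_0^t\|\psi\|_\infty ds$.

\begin{lemma}\label{lin}
\textup{(a)} If $\kappa>0$ and $\psi_n\to0$ weakly-star in $L^\infty(Q)$, then $G_\kappa\psi_n\to0$ uniformly.

\textup{(b)} Let $\kappa\ge0$ and $v_i=S(\cdot)v_0+G_1\eta_i$ with $\|\eta_i\|_\infty\le M$, $i=1,2$. Put
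\[
Y=G_\kappa\big((\lambda(v_1)-\lambda(v_2))_t\big),\qquad d=\|v_1-v_2\|_{L^\infty(Q_t)}.
\]
Then
\begin{equation}
\|Y(t)\|_\infty\le Cd\log(2+1/d).\label{Ylog}
\end{equation}
If $\kappa=0$ or $\lambda'$ is locally H\"older, then also
\begin{equation}
\|Y(t)\|_\infty\le C\int_0^t\|\eta_1-\eta_2\|_\infty\,ds.\label{Ylin}
\end{equation}
The constant $C$ depends only on $M$ and the data.
\end{lemma}

\begin{proof}
By \eqref{ker}, $\|\nabla v_i(s)\|_\infty\le Cs^{-1/2}$. Also $|v_i(t)-S(t-s)v_i(s)|\le M(t-s)$. Using \eqref{ker} again, we obtain for $0<s\le t\le T$
\begin{equation}
|v_i(t,x)-v_i(s,x')|\le C\vartheta,\qquad\vartheta:=\Big(\frac{t-s+|x-x'|^2}{s}\Big)^{1/2}.\label{hol}
\end{equation}
For zero initial data the factor $s^{-1/2}$ is absent, and the argument applies to any $\kappa>0$. So in (a) the functions $G_\kappa\psi_n$ are equicontinuous on $\overline Q$. They tend to zero pointwise because the kernel is integrable. This proves (a).

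In (b), put $D=\lambda(v_1)-\lambda(v_2)$. If $\kappa=0$, then $Y=D$ and both estimates are clear. Let $\kappa>0$. Integrate by parts over $(0,t-\eps)$ in the definition of $G_\kappa$, use $D(0)=0$ and $\int_\Omega p_\tau\,dx'=0$, and let $\eps\to0$. This gives $Y=D+KD$, where
\[
(KD)(t,x)=\kappa\int_0^t\!\!\int_\Omega p_\tau(\kappa(t-s),x,x')\,[D(s,x')-D(t,x)]\,dx'\,ds.
\]
The integral converges absolutely by the following estimates. The bracket is at most $C\min\{d,\vartheta\}$ in absolute value, and \eqref{ker} implies
\begin{equation}
\int_\Omega|p_\tau(\kappa(t-s),x,x')|\,\vartheta^\alpha\,dx'\le\frac C{t-s}\Big(\frac{t-s}s\Big)^{\alpha/2},\qquad0\le\alpha\le1.\label{mom}
\end{equation}
The substitution $r=(t-s)/s$ therefore yields
\[
|(KD)(t,x)|\le C\int_0^\infty\frac{\min\{d,r^{1/2}\}}{r(1+r)}\,dr\le Cd\log(2+1/d),
\]
which proves \eqref{Ylog}.

Now let $\lambda'$ be H\"older with exponent $\alpha\in(0,1]$ on the interval $\{|r|\le\|v_0\|_\infty+MT\}$. Write $D=\mu\bar v$, where $\bar v=v_1-v_2$ and $\mu=\int_0^1\lambda'(v_2+\theta\bar v)\,d\theta$. Then
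\[
D(s,x')-D(t,x)=[\mu(s,x')-\mu(t,x)]\,\bar v(s,x')+\mu(t,x)\,[\bar v(s,x')-\bar v(t,x)].
\]
By \eqref{hol}, the first term is bounded by $Cd\vartheta^\alpha$. By \eqref{mom}, its contribution to $KD$ is at most
\[
Cd\int_0^\infty\frac{r^{\alpha/2}}{r(1+r)}\,dr\le Cd.
\]
The second term contributes $\mu K\bar v$, and $\mu$ is bounded. Since $\bar v=G_1(\eta_1-\eta_2)$,
\[
(K\bar v)(t)=\kappa\int_0^t\!\!\int_r^t\Delta_NS\big(\kappa(t-s)+s-r\big)(\eta_1-\eta_2)(r)\,ds\,dr.
\]
Here $\kappa(t-s)+s-r\ge\min\{\kappa,1\}(t-r)$, so the inner integral has norm at most $C\|(\eta_1-\eta_2)(r)\|_\infty$. As $d\le\int_0^t\|\eta_1-\eta_2\|_\infty ds$, estimate \eqref{Ylin} follows.
\end{proof}

\begin{theorem}\label{cont}
Let $y_n=\T(\varphi_n,\eta_n)$ and $y=\T(\varphi,\eta)$, where $\eta_n\to\eta$ weakly-star. Then $z_n\to z$ uniformly, and
\begin{equation}
\|\sigma_n-\sigma\|_{L^\infty(Q_t)}\le\eps_n+\int_0^t\|\varphi_n-\varphi\|_\infty\,ds,\label{vol}
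\end{equation}
where $\eps_n\to0$ does not depend on $t,\varphi_n,\varphi$. Moreover,
\begin{itemize}
\item[(i)] if $\varphi_n\to\varphi$ in $L^2(Q)$, then $\sigma_n\to\sigma$ in $C([0,T];H)$;
\item[(ii)] if $\kappa>0$ and $\varphi_n\to\varphi$ weakly-star, then $\sigma_n\to\sigma$ uniformly.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lin}(a), $z_n\to z$ uniformly, so the obstacles converge uniformly. By \eqref{Ylog}, $Y_n=G_\kappa((\lambda(v_n)-\lambda(v))_t)\to0$ uniformly. Estimate \eqref{sup} with $Y=Y_n$ gives \eqref{vol}, and with $Y=Y_n+G_\kappa(\varphi_n-\varphi)$ it gives (ii). For (i), compare $y_n$ with $\T(\varphi_n,\eta)$ by \eqref{vol}, and then use \eqref{L2}.
\end{proof}

We next rewrite \eqref{O}. For $0<\delta\le1$ put
\[
a_i(\delta)=\omega_i(\delta)/\delta,\qquad\Lambda=a_1+a_4+a_0a_3+\sqrt{a_2a_3}.
\]
By concavity, the $a_i$ are nonincreasing, $a_i\ge1$, and
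\begin{equation}
\omega_i(r)\le a_i(\delta)(r+\delta)\qquad\text{for all }r\ge0.\label{aff}
\end{equation}
The integral in \eqref{O} is $\int_0^1dr/(r\Lambda(r))$, and it diverges if $\Lambda$ is bounded. If $\Lambda$ is unbounded, we use $\Lambda(1)=4$ to choose $\delta_j\downarrow0$ with $\Lambda(\delta_j)=2^j$, $j\ge2$. Since $2^j\le\Lambda\le2^{j+1}$ on $[\delta_{j+1},\delta_j]$, in this case
\begin{equation}
\text{\eqref{O} holds}\quad\Longleftrightarrow\quad\sum_{j\ge2}2^{-j}\log(\delta_j/\delta_{j+1})=\infty.\label{ser}
\end{equation}

For the rest of this section we assume (M) and \eqref{O} and work with \emph{truncated data}. This means that $y$ is replaced in $F,h,g,U$ by its coordinatewise projection onto a cube $[-M,M]^3$. The projection is monotone and $1$-Lipschitz in each coordinate. Hence the truncated $F,h,g$ are bounded, and (M2), (M3) hold on all of $\R^3$.

For measurable $\gamma:Q\to[-m,m]$, let $P_\gamma(t,x,y)$ be the point of $\co U(t,x,y)$ nearest to $\gamma(t,x)$, and put $\Psi_\gamma=FP_\gamma$. This is a bounded Carath\'eodory function, equal to the median of $\Phi^-$, $F\gamma$ and $\Phi^+$. If each of three numbers increases by at most $r$, so does their median. By (M2) there is therefore $k\in L^1(0,T)$, $k\ge1$, independent of $\gamma$, such that
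\begin{equation}
\Psi_\gamma(y_1)-\Psi_\gamma(y_2)\le k(t)\big(\omega_1(\sigma_1-\sigma_2)+\omega_2(|z_1-z_2|)\big)\quad\text{if }\sigma_1\ge\sigma_2.\label{osl}
\end{equation}

\begin{theorem}\label{stab}
There is a function $\varpi$, with $\varpi(\eps)\to0$ as $\eps\to0$, that has the following property. Let $y_i=\T(\varphi_i,(h,g)(y_i))$, $i=1,2$, and $\varphi_1-\varphi_2=\psi+e$ with $\psi,e\in L^\infty(Q)$. Suppose that $\|G_\kappa e\|_\infty\le\eps$ and
\begin{equation}
\psi\sign(\sigma_1-\sigma_2)\le2k(t)\big(\omega_1(|\sigma_1-\sigma_2|)+\omega_2(|z_1-z_2|)\big)\label{psi}
\end{equation}
a.e. on $\{|\sigma_1-\sigma_2|>\eps\}$. Then $\|y_1-y_2\|_\infty\le\varpi(\eps)$.
\end{theorem}

\begin{proof}
Define the nondecreasing functions
\begin{gather*}
A(t)=\|\sigma_1-\sigma_2\|_{L^\infty(Q_t)},\qquad B(t)=\int_0^t\|(h,g)(y_1)-(h,g)(y_2)\|_\infty\,ds,\\
R(t)=\eps+2\int_0^tk\,\big(\omega_1(A)+\omega_2(B)\big)\,ds.
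\end{gather*}
The functions $z_i$ and $B$ are bounded in terms of the data, and $|z_1-z_2|\le B$.

\emph{Step 1: the vegetation.} Fix $t$ and let $Y=G_\kappa((\lambda(v_1)-\lambda(v_2))_t+e)$. By Lemma \ref{lin}(b), (M4) and (M1), there is $C_1$ such that, on $Q_t$, we have $|Y|\le C_1\omega_0(B(t))+\eps$ and the obstacles differ by at most $C_1\omega_0(B(t))$. Take
\[
\rho(s)=2C_1\omega_0(B(t))+\eps+R(s),\qquad0\le s\le t.
\]
Then $Y+\rho\ge C_1\omega_0(B(t))+\eps$. This gives the initial inequality and condition (a) of Lemma \ref{comp}, and together with \eqref{psi} it gives condition (b). Applying the lemma, and then interchanging the indices, we find
\begin{equation}
A\le C\big(R+\omega_0(B)\big).\label{A}
\end{equation}

\emph{Step 2: a linear estimate at each scale.} Fix $\delta\in(0,1]$, evaluate $a_i$ and $\Lambda$ at $\delta$, and put $\tilde R=R+\delta$, $\tilde B=B+\delta$. The constants below do not depend on $\delta$ or $\eps$. By \eqref{aff}, \eqref{A} and (M3),
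\[
\tilde R'\le Ck\big(a_1\tilde R+(a_0a_1+a_2)\tilde B\big),\qquad
\tilde B'\le Ck\big(a_3\tilde R+(a_0a_3+a_4)\tilde B\big).
\]
We have $a_1\le\Lambda$, $a_0a_3+a_4\le\Lambda$ and $a_3(a_0a_1+a_2)\le2\Lambda^2$. Consequently
\[
(a_3\tilde R+\Lambda\tilde B)'\le Ck\Lambda\,(a_3\tilde R+\Lambda\tilde B).
\]
Since $1\le a_3\le\Lambda$, the function $E=R+B$ satisfies
\begin{equation}
E(t)\le\Lambda(\delta)\,(E(s)+2\delta)\exp\Big(C\Lambda(\delta)\int_s^tk\Big),\qquad0\le s\le t\le T.\label{E}
\end{equation}

\emph{Step 3: summation over the scales.} Note that $E(0)=\eps$. If $\Lambda$ is bounded, letting $\delta\to0$ in \eqref{E} gives $E(T)\le C\eps$. Otherwise fix $i\ge2$, and suppose that $E(T)\ge\delta_i$ and $\eps\le\delta_n$ for some $n>i$. There are times $t_n<\dots<t_i$ with $E(t_j)=\delta_j$. Estimate \eqref{E} on $[t_{j+1},t_j]$, with $\delta=\delta_{j+1}$, gives
\[
2^{-j}\log(\delta_j/\delta_{j+1})\le2^{-j}\log(3\cdot2^{j+1})+2C\int_{t_{j+1}}^{t_j}k.
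\]
The sum of the right-hand sides over $i\le j<n$ is bounded in terms of the data. By \eqref{ser}, this bounds $n$ in terms of $i$ and the data. Hence $E(T)<\delta_i$ for all sufficiently small $\eps$, uniformly over the pairs of solutions considered. As $i$ is arbitrary, \eqref{A} completes the proof.
\end{proof}

\begin{theorem}\label{loop}
For each measurable $\gamma:Q\to[-m,m]$ there is $y$ such that $(y,P_\gamma(y))\in\RC$.
\end{theorem}

\begin{proof}
For $\nu>0$ put $\Psi^\nu(\sigma,z)=\int_0^1\Psi_\gamma(\sigma+\nu s,z)\,ds$. This function is bounded and Lipschitz in $\sigma$, uniformly in the other variables. By \eqref{osl}, it has modulus $k(t)\omega_2$ in $z$.

Let $\mathcal B$ be the closed ball of radius $\sup|(h,g)|$ in $L^\infty(Q)^2$. With the weak-star topology it is compact, convex and metrizable. Each $\eta\in\mathcal B$ determines $z$. Consider the map on $L^\infty(Q)$ that sends $\sigma$ to the first component of $\T(\Psi^\nu(\sigma,z),\eta)$. By \eqref{sup}, some iterate of this map is a contraction. Let $\sigma[\eta]$ be its unique fixed point. By \eqref{vol} and Gronwall's lemma, $\eta\mapsto(\sigma[\eta],z)$ is continuous from $\mathcal B$ to $L^\infty(Q)^3$. The Schauder--Tychonoff theorem, applied to $\eta\mapsto(h,g)(\sigma[\eta],z)$, gives $y_\nu$ with
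\[
y_\nu=\T\big(\Psi^\nu(y_\nu),(h,g)(y_\nu)\big).
\]

Let $\nu,\nu'\le\eps$. Where $\sigma_\nu-\sigma_{\nu'}>\eps$, we have
\[
0\le(\sigma_\nu+\nu s)-(\sigma_{\nu'}+\nu's)\le2(\sigma_\nu-\sigma_{\nu'}),\qquad0\le s\le1.
\]
By \eqref{osl}, the inequality $\omega_1(2r)\le2\omega_1(r)$ and symmetry, Theorem \ref{stab} applies with $e=0$. Thus $y_\nu$ converges uniformly to some $y$ as $\nu\to0$. Then $\Psi^\nu(y_\nu)\to\Psi_\gamma(y)$ in $L^2(Q)$ by dominated convergence, and Theorem \ref{cont}(i) gives $y=\T(\Psi_\gamma(y),(h,g)(y))$.
\end{proof}

\section{Proofs of the main results}

For fixed $(t,x,y)$, the convex hull of the graph of $q$ over $U$ is a compact subset of the plane. Its lowest point above a given $u\in\co U$ lies on a supporting line, and so is a convex combination of two points of the graph. Hence
\begin{equation}
\begin{split}
q_U^{**}(y,u)=\min\{\theta q(y,\alpha)+(1-\theta)q(y,\beta):\ &\alpha,\beta\in U(y),\ \theta\in[0,1],\\
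&\theta\alpha+(1-\theta)\beta=u\}.
\end{split}\label{two}
\end{equation}
If $y$ and $u$ are measurable functions on $Q$, the minimum is measurable and a minimizing triple can be chosen measurably \cite[Section 8.2]{AF}. We measure the violation of \eqref{con} by
\[
\mathcal D(y,u)=\int_Q\dist\big(u,U(t,x,y)\big)\,dx\,dt.
\]
In the next two lemmas, (M) and \eqref{O} hold and the data are truncated.

\begin{lemma}\label{chat}
Let $(y,u)\in\RC$ and $u=\theta\alpha+(1-\theta)\beta$, where $\theta:Q\to[0,1]$ is measurable and $\alpha,\beta$ are measurable selections of $U(\cdot,y)$. There are measurable $\chi_n:Q\to\{0,1\}$ converging weakly-star to $\theta$, and pairs $(y_n,u_n)\in\RC$, such that, with $\gamma_n=\chi_n\alpha+(1-\chi_n)\beta$,
\[
\|y_n-y\|_\infty+\|u_n-\gamma_n\|_1+\mathcal D(y_n,u_n)\to0.
\]
\end{lemma}

\begin{proof}
Divide $[0,T]$ into $j$ equal intervals. On each such interval $I$, let $\chi^j(\cdot,x)$ be one on the initial segment of length $\int_I\theta(t,x)\,dt$ and zero elsewhere. Then $|\int_0^t(\chi^j-\theta)\,ds|\le T/j$, so $\chi^j(\cdot,x)\to\theta(\cdot,x)$ weakly-star for a.e. $x$. For a.e. $x$, the equi-Lipschitz functions
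\[
t\mapsto\int_0^t(\chi^j-\theta)F(y)(\alpha-\beta)\,ds
\]
therefore tend to zero uniformly on $[0,T]$. Let $j_n(x)$ be the least $j\ge n$ for which this function is bounded by $1/n$ in absolute value. The function $j_n$ is measurable. Put $\chi_n(t,x)=\chi^{j_n(x)}(t,x)$.

We have $|\int_0^t(\chi_n-\theta)\,ds|\le T/n$, so $\chi_n\to\theta$ weakly-star in $L^\infty(Q)$. The functions
\[
e_n=F(y)(\gamma_n-u)=(\chi_n-\theta)F(y)(\alpha-\beta)
\]
satisfy $\|G_\kappa e_n\|_\infty\to0$. For $\kappa=0$ this holds by the choice of $j_n$, and for $\kappa>0$ by Lemma \ref{lin}(a).

Theorem \ref{loop} provides $(y_n,u_n)\in\RC$ with $u_n=P_{\gamma_n}(y_n)$. Since $\gamma_n\in U(y)$, we have $P_{\gamma_n}(y)=\gamma_n$, and so
\[
F(y_n)u_n-F(y)u=[\Psi_{\gamma_n}(y_n)-\Psi_{\gamma_n}(y)]+e_n.
\]
By \eqref{osl} and Theorem \ref{stab}, $y_n\to y$ uniformly. Hence $d_n=\haus(U(y_n),U(y))$ tends to zero in $L^1(Q)$, by (U). Finally, $|u_n-\gamma_n|\le d_n$ and $\dist(u_n,U(y_n))\le2d_n$.
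\end{proof}

The next lemma turns an approximate solution of \eqref{con} into an exact one.

\begin{lemma}\label{exact}
For each $(y,u)\in\RC$ and $\eps>0$ there is $(\hat y,\hat u)\in\RU$ with
\[
\|\hat y-y\|_\infty\le\eps,\qquad\|\hat u-u\|_1\le2\mathcal D(y,u)+\eps.
\]
\end{lemma}

\begin{proof}
Let $\alpha$ be the largest point of $U(y)$ with $\alpha\le u$, and $\beta$ the smallest with $\beta\ge u$. Take $\theta=(\beta-u)/(\beta-\alpha)$, with $\theta=1$ where $\alpha=\beta$. These functions are measurable. For the sequences of Lemma \ref{chat},
\[
\|\gamma_n-u\|_1=\int_Q\big(\chi_n(u-\alpha)+(1-\chi_n)(\beta-u)\big)
\to\int_{\{\alpha<\beta\}}\frac{2(u-\alpha)(\beta-u)}{\beta-\alpha}\le2\mathcal D(y,u).
\]
Put $\eps_j=2^{-j}\eps/3$ and $(y^0,u^0)=(y,u)$. Repeating this construction, we obtain $(y^j,u^j)\in\RC$, $j\ge1$, such that
\[
\|y^j-y^{j-1}\|_\infty\le\eps_j,\qquad
\|u^j-u^{j-1}\|_1\le2\mathcal D(y^{j-1},u^{j-1})+\eps_j,\qquad
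\mathcal D(y^j,u^j)\le\eps_j.
\]
The sequence converges in $L^\infty(Q)^3\times L^1(Q)$ to a pair $(\hat y,\hat u)$ satisfying the required estimates. The controls are bounded, so they also converge in $L^2(Q)$. By Theorem \ref{cont}(i), the limit solves \eqref{s1}--\eqref{s3}. By (U), $\mathcal D(\hat y,\hat u)=0$, which is \eqref{con}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
Truncate the data at $M=\|y_*\|_\infty+1$. Apply Lemma \ref{chat} to $(y_*,u_*)$ with a minimizing triple from \eqref{two}. Then apply Lemma \ref{exact}, with $\eps=1/n$, to the $n$-th pair obtained. This gives $(y_n,u_n)\in\RU$ with
\[
\|y_n-y_*\|_\infty\to0,\qquad\|u_n-\gamma_n\|_1\to0.
\]
After discarding finitely many terms, $\|y_n\|_\infty\le M$, so these pairs solve the system without truncation. Since $\gamma_n\to u_*$ weakly-star and $|u_n|\le m$, we have \eqref{c1}.

For a.e. $(t,x)$, the function $q(t,x,\cdot,\cdot)$ is uniformly continuous on $[-M,M]^3\times[-m,m]$. Dominated convergence along a.e. convergent subsequences shows that $q(y_n,u_n)-q(y_*,\gamma_n)\to0$ in $L^1(Q)$. Moreover,
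\[
q(y_*,\gamma_n)=\chi_nq(y_*,\alpha)+(1-\chi_n)q(y_*,\beta)\to q_U^{**}(y_*,u_*)\quad\text{weakly in }L^1(Q).
\]
This proves \eqref{c2}. The integrands in \eqref{c3} are dominated by $2q_M$, so the integrals are equicontinuous in $(s,t)$. Thus \eqref{c2} implies \eqref{c3}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
We have $\RU\subset\RC$ and $J_U^{**}\le J$ on $\RU$. Together with Theorem \ref{main1}, this gives the equality of the infima and the statement on minimizing sequences.

Let $\kappa>0$ and let $\RC$ be nonempty and bounded. The infimum is then finite by (q). Take a minimizing sequence $(y_n,u_n)$ for (RP). Along a subsequence, $u_n$, $F(y_n)u_n$ and $(h,g)(y_n)$ converge weakly-star. Let $u$ be the limit of $u_n$. By Theorem \ref{cont}(ii), $y_n$ converges uniformly to some $y$. The other two limits are thus $F(y)u$ and $(h,g)(y)$, and $(y,u)$ solves \eqref{s1}--\eqref{s3}.

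Choose minimizing triples $(\theta_n,\alpha_n,\beta_n)$ in \eqref{two} for $(y_n,u_n)$. Let $\alpha_n',\beta_n'$ be measurable nearest points to $\alpha_n,\beta_n$ in $U(y)$, and put $u_n'=\theta_n\alpha_n'+(1-\theta_n)\beta_n'$. By (U), $\alpha_n'-\alpha_n\to0$ and $\beta_n'-\beta_n\to0$ a.e. Hence $u_n'\to u$ weakly in $L^2(Q)$. By \eqref{two} and (q),
\[
J_U^{**}(y,u_n')\le J_U^{**}(y_n,u_n)+o(1).
\]
The functional $J_U^{**}(y,\cdot)$ is convex, and it is lower semicontinuous on $L^2(Q)$ by Fatou's lemma. It is therefore weakly lower semicontinuous, and $J_U^{**}(y,u)\le\inf_{\RC}J_U^{**}$. Finiteness of this value implies \eqref{rcon}, so $(y,u)$ is optimal.

Finally, under the growth condition, Gronwall's lemma gives $|z|\le(1+\|z_0\|_\infty)e^{CT}$ for every solution, with or without truncation. Also $0\le\sigma\le1$. Thus $\RC$ is bounded. Truncating above these bounds and applying Theorem \ref{loop}, we see that it is nonempty.
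\end{proof}

\begin{remark}
The existence statement can fail for $\kappa=0$. Take $\lambda=g=f_*=0$, $F=f^*=1$, $h=\sigma-\frac12$, $y(0)=(\frac12,0,0)$, $U=[-c,c]$ with $c=1/(2T)$, and $q=v^2-(\sigma-\frac12)^2$. Then $\sigma-\frac12=\int_0^tu\,ds$, so the cost is at least $-c^2T^3|\Omega|/3$. By Lemma \ref{lin}(a), this value is approached by any weakly null sequence $u_n(x)\in\{-c,c\}$. Attaining it would require both $|\sigma-\frac12|=ct$ and $v=0$, but $v=0$ forces $\sigma=\frac12$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main3}]
\emph{Step 1: the data.} Put $c=1/(2+4T)$ and $\hat\omega_i(r)=c\,\omega_i(\min\{r^+,1\})$. Then $0\le\hat\omega_i\le c$, and $|\hat\omega_i(r)-\hat\omega_i(r')|\le c\,\omega_i(|r-r'|)$ by concavity. Choose a smooth function $b:\R\to[0,1]$ with bounded derivatives that is positive exactly on $(-\infty,1+T/2)$. Let $\ell(t)=\frac d{dt}\lambda(1+t)$, and define
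\begin{gather*}
y(0)=(\tfrac12,1,1),\qquad F=f^*=1,\qquad f_*=\tfrac12-c\,b(v)+\hat\omega_0(w-1),\\
h=\min\{v^+,1\},\qquad g=\hat\omega_3(|\sigma-\tfrac12|)\min\{w^+,1\}+\hat\omega_4(w-1),\\
U(t,y)=-\ell(t)+\begin{cases}\{-c,c\},&t\le T/2,\\ \{\hat\omega_1(\sigma-\frac12)+\hat\omega_2(w-1)\},&t>T/2.\end{cases}
\end{gather*}
Hypotheses (H), (U) and (M1)--(M3) hold. Since $h\ge0$ and $0\le g\le2c$, every solution has $v=1+t$ and $1\le w\le\frac32$. The state $(\frac12,1+t,1)$ with the control $-\ell$ belongs to $\RC$, which proves (ii).

For inputs independent of $x$, the construction in Theorem \ref{thT} produces a state independent of both $x$ and $\kappa$. By Theorem \ref{cont}(ii) with $\kappa=1$, the map
\[
(\varphi,\eta)\mapsto\big(\min U(t,y),(h,g)(y)\big),\qquad y=\T(\varphi,\eta),
\]
is a weak-star continuous self-map of a large closed ball of such inputs. A fixed point gives an element of $\RU$. This proves (i).

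\emph{Step 2: an unavoidable perturbation.} Let $(y,u)\in\RU$ be arbitrary, and put $\varphi=\ell+u$. Thus $\sigma$ solves \eqref{obs} with right-hand side $\varphi$, and $|\varphi|\le2c$.

Suppose that $g(y)=0$ a.e. in $Q_{T/2}$. Then $\sigma=\frac12$ and $w=1$ there. By Theorem \ref{thT}, there is a strong solution of \eqref{obs} with obstacles $\frac12-c\,b(1+t)$ and $1$, right-hand side $\varphi$ and initial value $\frac12$. By \eqref{sup}, it equals $\sigma=\frac12$ in $Q_{T/2}$. It lies strictly between its obstacles there, so $\varphi=0$ in $Q_{T/2}$. This contradicts $|\varphi|=c$. Since $g\ge0$ and the heat kernel is positive, we conclude that
\begin{equation}
\min_{\overline\Omega}w(T/2,\cdot)>1.\label{pos}
\end{equation}

\emph{Step 3: inequalities for the spatial minima.} For $T/2\le t\le T$ put
\[
X(t)=\essinf_\Omega\sigma(t,\cdot)-\tfrac12,\qquad Z(t)=\min_{\overline\Omega}w(t,\cdot)-1.
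\]
Compare $\sigma$ with the constant $\frac12$, regarded as a solution with obstacles $\frac12,1$ and zero right-hand side. Lemma \ref{comp} gives $\sigma-\frac12\le c+2ct\le\frac12$.

Next let $s\ge T/2$, and let $\psi$ be measurable with $0\le\psi(t)\le\varphi(t,x)$ a.e. for $t>s$. Apply Lemma \ref{comp} with $\sigma_1=\frac12$, now with obstacles $0,\frac12$, and with
\[
\sigma_2=\sigma,\qquad Y=0,\qquad\rho(t)=-X(s)-\int_s^t\psi.
\]
Condition (a) holds because $l_1^\pm-l_2^\pm\le-\frac12\le-c-2ct\le\rho$, and (b) holds because $\psi\le\varphi$. We obtain $X(t)\ge X(s)+\int_s^t\psi$. The choice $\psi=0$ shows that $X$ is nondecreasing, and we may then take $\psi=\hat\omega_1(X)+\hat\omega_2(Z)$. Duhamel's formula similarly gives
\[
Z(t)\ge Z(s)+\int_s^t\big(\hat\omega_3(X)+\hat\omega_4(Z)\big).
\]
Together with \eqref{pos} and $\sigma\ge f_*(z)$, this shows that $X,Z$ are nondecreasing, take values in $(0,\frac12]$, and satisfy
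\begin{equation}
X\ge c\,\omega_0(Z),\qquad X'\ge c\big(\omega_1(X)+\omega_2(Z)\big),\qquad Z'\ge c\big(\omega_3(X)+\omega_4(Z)\big),\label{low}
\end{equation}
the last two inequalities holding a.e. They may be integrated, since the increment of a nondecreasing function is at least the integral of its derivative.

\emph{Step 4: amplification.} Let $E=\max\{X,Z\}$. As $\omega_i(r)\ge r$ on $[0,1]$, \eqref{low} implies
\begin{equation}
X\ge cE,\qquad Z'\ge c^2E.\label{low2}
\end{equation}
Evaluate the $a_i$ at $E$. Then $\omega_i(r)\ge a_ir$ for $r\le E$, and in particular $X/Z\ge ca_0$. Therefore
\begin{equation}
\begin{split}
(\log(XZ))'&\ge c\Big(a_1+a_4+a_2\frac ZX+a_3\frac XZ\Big)\\
&\ge c\Big(a_1+a_4+\sqrt{2a_2a_3}+\frac c2a_0a_3\Big)\ge\frac{c^2}2\Lambda(E).
\end{split}\label{prod}
\end{equation}
In the middle step, one half of $a_3X/Z$ was combined with $a_2Z/X$ by the arithmetic--geometric mean inequality.

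Since \eqref{O} fails, $\Lambda$ is unbounded and the series in \eqref{ser} converges. Consider the intervals
\[
I_j=\{t\in[T/2,T]:\ \delta_{j+1}<E(t)\le\delta_j\}.
\]
On $I_j$ we have $XZ\le\delta_j^2$ and $\Lambda(E)\ge2^j$. If $|I_j|>2^{-j}$, then \eqref{low2} gives $XZ\ge c^32^{-j}\delta_{j+1}^2$ at the time $\inf I_j+2^{-j}$. Integrating \eqref{prod} over the rest of $I_j$, we get
\[
\tfrac12c^2\,2^j\big(|I_j|-2^{-j}\big)\le2\log(\delta_j/\delta_{j+1})+\log(2^j/c^3).
\]
Thus in all cases
\[
|I_j|\le C2^{-j}\big(j+\log(\delta_j/\delta_{j+1})\big),
\]
where $C$ depends only on $T$. The right-hand side is summable. Hence there is $i$, independent of the solution, such that $\sum_{j\ge i}|I_j|<T/8$. Since $E$ is positive and nondecreasing, $E(t)>\delta_i$ for $t\ge5T/8$. By \eqref{low2},
\[
Z(t)\ge c_*:=c^2\delta_iT/8\qquad\text{for }t\ge3T/4.
\]
This proves (iii). For $q=w-1$, the relaxed solution in (ii) has cost zero, while every ordinary solution has cost at least $c_*T|\Omega|/4$.
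\end{proof}

\begin{remark}
Let $\omega_0,\omega_3,\omega_4$ be linear and let $\lambda$ be as in \cite{TC}. Since $1\le w\le\frac32$ in the example, the term $\hat\omega_0(w-1)$ can be modified outside this range so that $f_*\in C^2\cap W^{2,\infty}$, without changing the solutions. The example then satisfies every hypothesis of \cite{TC} except the Lipschitz continuity of $U$, and all its solutions are strong. So already in that setting the Lipschitz condition on $U$ can be weakened to the moduli $r\log(1/r)$ in $\sigma$ and $r\log^2(1/r)$ in $(v,w)$, and neither power of the logarithm can be increased.
\end{remark}

\end{document}
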